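\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Error Bounds for Covariance Regression\\ based on the Three-Lines Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the non-asymptotic error bounds of \citet{BP25} for $\ell_1$-penalized covariance regression. The original argument imports the matrix Hoeffding and Bernstein inequalities, and with them Lieb's concavity theorem. Ours needs only the scalar three-lines theorem, applied once to an expected trace and followed by a derivative at zero. It treats sub-Gaussian and Bernstein errors together, keeps the original assumptions and tuning parameters, and yields half the original constants. As in the original proofs, the two theorems penalize every coefficient. When the intercept is left free, we show that the published bounds can fail, and we prove them whenever $\Sigma\ne0$ and they improve on the error of the zero estimator.
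\end{abstract}

\section{Introduction}

Covariance regression explains a covariance matrix through known matrices built from covariates or from a network \citep{Anderson73,Zou17,Lan18}. In their linear covariance selection model, \citet{BP25} complete the known matrices to a larger basis and select coefficients by $\ell_1$-penalized least squares. Their main result is a pair of bounds on the Frobenius error, one for sub-Gaussian error matrices and one under a Bernstein moment condition.

The deterministic part of their proof is the usual slow-rate argument for the lasso. The difficulty lies in the probabilistic part, for which they cite the matrix Hoeffding and Bernstein inequalities \citep[Chapter~6]{Wainwright19}. The standard proof of these inequalities, due to \citet{Tropp12a}, uses the theorem of \citet{Lieb73} that $A\mapsto\tr\exp(H+\log A)$ is concave. It also uses the operator monotonicity of the logarithm and the monotonicity of the trace exponential. The recent survey of \citet{Tropp26} follows the same route.

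Other routes exist, but they too begin with a deterministic trace inequality. \citet{Tropp12b} deduces Lieb's theorem from the joint convexity of quantum relative entropy. That convexity follows from the integral formula of \citet{Frenkel23}, of which \citet{YG26} give a short proof. \citet{AW02} use the Golden--Thompson inequality instead. Their method gives the sum of the norms of the variance matrices, whereas the bounds in question involve the norm of the sum. \citet{Oliveira10} obtains the norm of the sum from the Golden--Thompson inequality for Gaussian and Rademacher series.

The work closest to ours is that of \citet{SBT17}. They observe that an ordered product $\prod_k e^{zH_k}$ with Hermitian $H_k$ is unitary for imaginary $z$. Stein--Hirschman interpolation of Schatten norms and the Lie--Trotter formula then give a Golden--Thompson inequality for many matrices. \citet{Berta16} noted that such inequalities imply tail bounds for independent sums, and \citet{GLSS18} used them for expander walks. \citet{Huang19} applies the same interpolation to factors of the form $A^zC^{-z}$ to prove Lieb's theorem, following Lieb's own use of the maximum modulus principle.

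We borrow the ordered product from these papers, but we do not derive a trace inequality from it. We pair it with the spectral projector of the large eigenvalues and take the expectation \emph{before} interpolating. The result is a scalar analytic function, and its derivative at zero gives the tail bound directly (Lemma~\ref{le:tail}). No matrix convexity, operator monotonicity, Schatten norm interpolation or product formula is involved. The tail bound itself is known. The contribution is this shortcut, which to our knowledge is new, and the self-contained proof of the error bounds that results.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on the method. All proofs are in Appendix~\ref{sec:proofs}.

\section{Linear covariance selection model}\label{sec:model}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, $\norm{\cdot}_2$ for the spectral norm, $|\cdot|_1$ for the $\ell_1$ norm of a vector, and $\preceq$ for the positive semi-definite order.

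Let $B_1=I,B_2,\ldots,B_p$ be linearly independent symmetric matrices in $\R^{d\times d}$, and put $\Gamma_\theta=\sum_{j=1}^p\theta_jB_j$. The observations are
\[
Z_i=\Sigma+\eps_i,\qquad \Sigma=\Gamma_{\theta^*},\qquad i=1,\ldots,n,
\]
where the $\eps_i$ are independent symmetric random matrices with mean zero. Their distributions may differ. Covariance estimation from centered vectors $Y_i$ corresponds to $Z_i=Y_iY_i^\top$.

The estimator is $\hat\Sigma=\Gamma_{\hat\theta}$, where $\hat\theta$ minimizes the strictly convex and coercive function
\begin{equation}\label{eq:objective}
\ell^\lambda(\theta)=\sum_{i=1}^n\norm{Z_i-\Gamma_\theta}^2+2\lambda|\theta|_1 .
\end{equation}
This is the objective used in the algorithm and in the proofs of \citet{BP25}. Their Section~2.1, however, leaves $\theta_1$ out of the penalty and mentions leaving out further coefficients. To cover these variants, for $\J\subset\{1,\ldots,p\}$ we let $\hat\Sigma_\J$ denote the estimator with $|\theta|_1$ replaced by $\sum_{j\in\J}|\theta_j|$.

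\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

The assumptions are those of \citet{BP25}. The first concerns the basis, and the other two are alternative conditions on the errors.

\begin{assumption}\label{as:basis}
Every basis matrix satisfies $\norm{B_j}\le M_1$.
\end{assumption}

\begin{assumption}\label{as:gauss}
There are positive definite matrices $W_i$ such that $\E[e^{t\eps_i}]\preceq e^{t^2W_i/2}$ for all $i$ and all $t\in\R$.
\end{assumption}

\begin{assumption}\label{as:bern}
There is $b>0$ such that $\E[\eps_i^k]\preceq\frac12k!\,b^{k-2}\Var(\eps_i)$ for all $i$ and all integers $k\ge2$, where $\Var(\eps_i)=\E[\eps_i^2]$.
\end{assumption}

\subsection{Results}

Fix $0<\nu<1$ and set
\[
u_p=\max_{j}\sqrt{\rank(B_j)},\qquad \tau(\nu)=u_pM_1\sqrt{\frac{\log(2d/\nu)}{n}}.
\]
The tuning parameters for Assumptions~\ref{as:gauss} and~\ref{as:bern} are, respectively,
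\begin{align}
\lambda&=\sqrt2\,\sigma_{W,n}\,n\,\tau(\nu),
&\sigma_{W,n}^2&=\frac1n\Big\lVert\sum_{i=1}^nW_i\Big\rVert_2,\label{eq:lam-gauss}\\
\lambda&=n\big(\sqrt2\,\sigma_{\eps,n}\tau(\nu)+2b\,\tau(\nu)^2\big),
&\sigma_{\eps,n}^2&=\frac1n\Big\lVert\sum_{i=1}^n\Var(\eps_i)\Big\rVert_2.\label{eq:lam-bern}
\end{align}

\begin{theorem}\label{th:gauss}
Under Assumptions~\ref{as:basis} and~\ref{as:gauss}, the estimator tuned by \eqref{eq:lam-gauss} satisfies
\[
\norm{\hat\Sigma-\Sigma}^2\le2\sqrt2\,\sigma_{W,n}u_p|\theta^*|_1\sqrt{\frac{M_1^2\log(2d/\nu)}{n}}
\]
with probability at least $1-\nu$.
\end{theorem}

\begin{theorem}\label{th:bern}
Under Assumptions~\ref{as:basis} and~\ref{as:bern}, the estimator tuned by \eqref{eq:lam-bern} satisfies
\[
\norm{\hat\Sigma-\Sigma}^2\le2\sqrt2\,\sigma_{\eps,n}u_p|\theta^*|_1\sqrt{\frac{M_1^2\log(2d/\nu)}{n}}
+4b\,u_p^2|\theta^*|_1\frac{M_1^2\log(2d/\nu)}{n}
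\]
with probability at least $1-\nu$.
\end{theorem}

\begin{remark}
Both right-hand sides equal $2\lambda|\theta^*|_1/n$. Theorems~1 and~2 of \citet{BP25} have $4\sqrt2$ and $8$ in place of $2\sqrt2$ and $4$, and their Theorem~2 has $\log(2pd/\nu)$ in its first term. Both therefore follow from the statements above. The constant $2$ in the lasso slow rate is well known \citep{KLT11,RT11}.
\end{remark}

\begin{remark}\label{rem:counter}
With a free intercept, no bound proportional to $|\theta^*|_1$ can hold for every $\theta^*$. Take $\Sigma=\delta I$ and $\eps_i=g_iI$ with independent standard normal $g_i$. Then Assumption~\ref{as:gauss} holds with $W_i=I$, and Assumption~\ref{as:bern} holds with $b=1$. If $1\notin\J$, the intercept fits the sample mean $(\delta+\bar g)I$ exactly and at no cost, so $\norm{\hat\Sigma_\J-\Sigma}^2=d\bar g^2$. This is almost surely positive and does not depend on $\delta$, while $|\theta^*|_1=\delta$. Hence the probability that the published bounds hold for $\hat\Sigma_\J$ tends to zero as $\delta\downarrow0$.
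\end{remark}

A second-order term repairs the statement, whichever coefficients are left free.

\begin{proposition}\label{prop:free}
In the setting of either theorem, put $\mu=\lambda/n$. With probability at least $1-\nu$, every $\J\subset\{1,\ldots,p\}$ satisfies
\[
\norm{\hat\Sigma_\J-\Sigma}^2\le2\mu\sum_{j\in\J}|\theta_j^*|+\frac{\mu^2}{M_1^2}.
\]
In particular, if $\mu\le2M_1^2|\theta^*|_1$, the right-hand side is at most $4\mu|\theta^*|_1$, so the published bounds hold for $\hat\Sigma_\J$.
\end{proposition}

\begin{remark}
If $\mu>2M_1^2|\theta^*|_1$, then $4\mu|\theta^*|_1\ge8M_1^2|\theta^*|_1^2\ge8\norm{\Sigma}^2$. So in the excluded range the published bounds are at least eight times the squared error of the zero estimator.
\end{remark}

\section{Discussion}\label{sec:discussion}

The usual proof of matrix concentration starts from the exponential of a sum. That exponential does not factor, and a trace inequality is needed before independence can be used. We start from a product of exponentials, to which independence applies at once. The sum reappears as the derivative of the product at zero, where the order of the factors does not matter.

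The proofs use less than was assumed. Theorem~\ref{th:gauss} does not use $B_1=I$, and Theorem~\ref{th:bern} uses it only through $u_pM_1\ge1$, so normalized and low-rank bases are also covered. Assumption~\ref{as:bern} is needed only for even $k$, and $\Var(\eps_i)$ may be replaced there and in \eqref{eq:lam-bern} by any positive semi-definite matrix. We have not tried to improve the rate of convergence.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $\mu=\lambda/n$ and $\bar\eps=n^{-1}\sum_{i=1}^n\eps_i$.

\subsection*{Technical lemmas}

Both lemmas are standard calculations. The first is the slow-rate bound for the lasso, and it needs no condition on the basis.

\begin{lemma}\label{le:lasso}
If $|\ip{B_j}{\bar\eps}|\le\mu$ for all $j$, then $\norm{\hat\Sigma-\Sigma}^2\le2\mu|\theta^*|_1$.
\end{lemma}

\begin{proof}
Let $\Delta=\hat\Sigma-\Sigma$. Minimality of \eqref{eq:objective} in the $j$-th coordinate gives
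\[
\ip{B_j}{\Delta}=\ip{B_j}{\bar\eps}-\mu s_j,\qquad\text{where } |s_j|\le1 \text{ and } s_j\hat\theta_j=|\hat\theta_j|.
\]
Hence $\hat\theta_j\ip{B_j}{\Delta}\le0$ and $|\ip{B_j}{\Delta}|\le2\mu$, so
$\norm{\Delta}^2=\sum_j(\hat\theta_j-\theta_j^*)\ip{B_j}{\Delta}\le2\mu|\theta^*|_1$.
\end{proof}

The second lemma puts the two error conditions in one form. Define
\[
(V_i,c,\sigma)=
\begin{cases}
(W_i,\,0,\,\sigma_{W,n})&\text{under Assumption~\ref{as:gauss}},\\
(\Var(\eps_i),\,2b,\,\sigma_{\eps,n})&\text{under Assumption~\ref{as:bern}}.
\end{cases}
\]
In both cases $\norm{\sum_iV_i}_2=n\sigma^2$ and $\mu=\sqrt2\,\sigma\tau(\nu)+c\,\tau(\nu)^2$.

\begin{lemma}\label{le:mgf}
If $c|t|<1$, then $\displaystyle\E[e^{t\eps_i}]\preceq\exp\Big(\frac{t^2V_i}{2(1-c|t|)}\Big)$.
\end{lemma}

\begin{proof}
Under Assumption~\ref{as:gauss} this is the hypothesis, so suppose that Assumption~\ref{as:bern} holds. By diagonalization, an inequality between functions of a real variable remains true when the variable is replaced by a symmetric matrix. With $|\eps_i|=(\eps_i^2)^{1/2}$, we claim that
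\[
\E[|\eps_i|^k]/k!\preceq\tfrac12(2b)^{k-2}V_i\qquad(k\ge2).
\]
For even $k$ this follows at once from the assumption. For odd $k\ge3$, the arithmetic--geometric mean inequality and $(k-1)!\,(k+1)!\le4(k!)^2$ give
\[
\frac{|y|^k}{k!}\le\frac{b\,y^{k-1}}{(k-1)!}+\frac{y^{k+1}}{b\,(k+1)!}\qquad(y\in\R).
\]
Thus $\E[|\eps_i|^k]/k!\preceq b^{k-2}V_i$, which proves the claim. Now use $e^{ty}\le1+ty+\sum_{k\ge2}|ty|^k/k!$ and $\E[\eps_i]=0$, and sum the geometric series:
\[
\E[e^{t\eps_i}]\preceq I+\frac{t^2V_i}{2(1-2b|t|)}.
\]
The inequality $1+y\le e^y$ completes the proof.
\end{proof}

\subsection*{Large deviation}

We use Hadamard's three-lines theorem in the following form \citep[Theorem~12.8]{Rudin87}.
\begin{quote}
Let $f$ be a bounded continuous complex-valued function on $0\le\re z\le1$, holomorphic in the interior, and let $C>0$. If $|f|\le1$ on $\re z=0$ and $|f|\le C$ on $\re z=1$, then $|f(s)|\le C^s$ for $0\le s\le1$.
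\end{quote}
To prove it, apply the maximum modulus principle to $f(z)C^{-z}/(1+\eta z)$ on tall rectangles and let $\eta\downarrow0$.

The next lemma is a form of the master tail bound of \citet{Tropp12a}. Its proof is the main step of this paper.

\begin{lemma}\label{le:tail}
Let $X_1,\ldots,X_n$ be independent symmetric random matrices in $\R^{d\times d}$, and let $A_1,\ldots,A_n$ be fixed symmetric matrices with $\E[e^{\pm X_i}]\preceq e^{A_i}$ for both signs. Then, for $x>0$,
\[
\pr\Big(\Big\lVert\sum_{i=1}^nX_i\Big\rVert_2>\Big\lVert\sum_{i=1}^nA_i\Big\rVert_2+x\Big)\le2d\,e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $H=\sum_i(X_i-A_i)$, let $P$ be the orthogonal projector onto the eigenspaces of $H$ with eigenvalues above $x$, and put $N=\E[\tr P]$. If $\sum_iX_i$ has an eigenvalue above $\norm{\sum_iA_i}_2+x$, then $\tr P\ge1$, and this has probability at most $N$. The same reasoning applies to $-X_1,\ldots,-X_n$, so it suffices to prove $N\le de^{-x}$. We may assume $N>0$.

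For complex $z$, define
\[
T_i(z)=e^{-zA_i/2}e^{zX_i/2},\qquad T(z)=T_1(z)\cdots T_n(z),\qquad f(z)=\frac{\E[\tr(PT(z))]}{N}.
\]
On $|\re z|<2$ we have $\norm{T(z)}_2\le\prod_ie^{\norm{A_i}_2+\norm{X_i}_2}$. This bound is integrable, by independence and $e^{\norm{X_i}_2}\le\tr(e^{X_i}+e^{-X_i})$. So $f$ is bounded and holomorphic there, and it may be differentiated under the expectation.

If $\re z=0$, then $T(z)$ is unitary. Hence $|\tr(PT(z))|\le\tr P$ and $|f(z)|\le1$.

If $\re z=1$, then, with $*$ denoting the conjugate transpose,
\[
\E[T_i(z)T_i(z)^*]=e^{-zA_i/2}\,\E[e^{X_i}]\,e^{-\bar zA_i/2}\preceq e^{-zA_i/2}e^{A_i}e^{-\bar zA_i/2}=I.
\]
Integrating out $X_n,X_{n-1},\ldots,X_1$ in turn in $TT^*=T_1\cdots T_nT_n^*\cdots T_1^*$ gives $\E[TT^*]\preceq I$, and so $\E[\norm{T(z)}^2]\le d$. Since $\E[\norm{P}^2]=N$, the Cauchy--Schwarz inequality gives $|f(z)|\le\sqrt{d/N}$.

The function $f$ is real on $[0,1]$, and the three-lines theorem now yields $f(s)\le(d/N)^{s/2}$ there. Both sides equal $1$ at $s=0$, so we may compare their derivatives at that point. As $T'(0)=H/2$ and $\tr(PH)\ge x\tr P$,
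\[
\frac x2\le\frac{\E[\tr(PH)]}{2N}=f'(0)\le\frac12\log\frac dN .
\]
That is, $N\le de^{-x}$.
\end{proof}

\subsection*{Proof of Theorems~\ref{th:gauss} and~\ref{th:bern}}

Put $L=\log(2d/\nu)$. We first show that, with probability at least $1-\nu$,
\begin{equation}\label{eq:event}
u_pM_1\norm{\bar\eps}_2\le\mu .
\end{equation}
If $\sigma=0$, the errors vanish almost surely and this is clear. Otherwise take $r=\sigma\sqrt{n/(2L)}$ and $t=1/(c+r)$, as in the scalar Bernstein inequality. Then $1-ct=rt$, so by Lemma~\ref{le:mgf} we may apply Lemma~\ref{le:tail} with $X_i=t\eps_i$, $A_i=tV_i/(2r)$ and $x=L$. After division by $nt$, it shows that with probability at least $1-\nu$,
\[
\norm{\bar\eps}_2\le\frac{\sigma^2}{2r}+\frac{(c+r)L}{n}=\sigma\sqrt{\frac{2L}{n}}+\frac{cL}{n}.
\]
Multiplied by $u_pM_1$, the right-hand side becomes $\sqrt2\,\sigma\tau(\nu)+c\,\tau(\nu)^2/(u_pM_1)$. This is at most $\mu$, because $B_1=I$ forces $u_pM_1\ge1$. This proves \eqref{eq:event}.

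Now fix $j$ and write $B_j=\sum_k\gamma_kv_kv_k^\top$ with orthonormal $v_k$ and nonzero $\gamma_k$. On the event \eqref{eq:event},
\[
|\ip{B_j}{\bar\eps}|\le\sum_k|\gamma_k|\,\norm{\bar\eps}_2\le\sqrt{\rank(B_j)}\,\norm{B_j}\,\norm{\bar\eps}_2\le\mu .
\]
Lemma~\ref{le:lasso} gives $\norm{\hat\Sigma-\Sigma}^2\le2\mu|\theta^*|_1$, which is the assertion of both theorems. \qed

\subsection*{Proof of Proposition~\ref{prop:free}}

Work on the event \eqref{eq:event}. Since $B_1=I$, we have $u_p=\sqrt d$, and therefore $\norm{\bar\eps}\le\sqrt d\,\norm{\bar\eps}_2\le\mu/M_1$.

Let $\Delta=\hat\Sigma_\J-\Sigma$. In the space of symmetric matrices, let $Q$ be the orthogonal projection onto the orthogonal complement of $\{B_j:j\notin\J\}$. Up to an additive constant, the objective is
\[
n\norm{\Sigma+\bar\eps-\Gamma_\theta}^2+2\lambda\sum_{j\in\J}|\theta_j|.
\]
Minimizing over the free coefficients gives $\Delta-Q\Delta=\bar\eps-Q\bar\eps$. What remains for $(\theta_j)_{j\in\J}$ is the fully penalized problem with basis $(QB_j)_{j\in\J}$, target $Q\Sigma=\sum_{j\in\J}\theta_j^*QB_j$ and mean error $Q\bar\eps$. Since $|\ip{QB_j}{Q\bar\eps}|\le M_1\norm{\bar\eps}\le\mu$, Lemma~\ref{le:lasso} applies to that problem. Hence
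\[
\norm{\Delta}^2=\norm{Q\Delta}^2+\norm{\bar\eps-Q\bar\eps}^2\le2\mu\sum_{j\in\J}|\theta_j^*|+\frac{\mu^2}{M_1^2},
\]
as claimed. \qed

\end{document}
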